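# AN UPPER BOUND THEOREM FOR NONDEGENERATE STATIONARY POINTS OF CONVEX OBJECTIVES UNDER LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mathematical program with linear complementarity constraints (MPLCC) can have C-stationary points that are not first-order solutions. We ask how many. For smooth convex objectives with bounded level sets, we count the nondegenerate C-stationary points by their index, where index 0 means B-stationary. With $p$ equality constraints and a linear objective, there are at most $2^p\binom{p+k-1}{k}$ points of index $k$, whatever the number $m$ of complementary pairs. This bound is attained whenever $m\ge p+2k$. We find the exact maximum for every index for general convex objectives, and for linear objectives when all variables belong to complementary pairs.

We then consider bilevel programs with $d<m$ unconstrained leader variables, a linear leader objective, and a follower who minimizes a strictly convex quadratic over $\Re^m_+$. We find the exact maximum for every index other than $d/2$, and the asymptotic maximum for that index. For odd $d$, restricting to this class lowers the largest possible total by exactly one. For odd $d\ge5$, such a program can have a single B-stationary point and still have a fraction $(m-d)/(m-1)$ of that total. All of our extremal examples satisfy the MPLCC linear independence constraint qualification at every feasible point.

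**Key words.** linear complementarity constraints, bilevel programming, C-stationary point, B-stationary point, upper bound theorem, cyclic polytope

## 1. Introduction.

An MPLCC in standard form is the problem

$$
\begin{array}{rl}\min & f(x)\\ \text{s.t.} & Ax=b,\quad x_0\ge0,\quad 0\le x_1\perp x_2\ge0,\end{array}\tag{1.1}
$$

where $x=(x_0;x_1;x_2)$, $x_0\in\Re^n$, $x_1,x_2\in\Re^m$, and $A$ has $p\ge1$ rows. Under the linear independence constraint qualification (MPLCC-LICQ), its feasible region $\mathcal F$ has dimension $d=n+m-p$. We assume that $d\ge1$, and that $f$ is convex and twice continuously differentiable.

A basic source of such problems is the leader-follower model

$$
\begin{array}{rl}\min_{z\in\Re^d,\;y\in\Re^m} & F(z,y)\\ \text{s.t.} & 0\le y\perp My+Cz+q\ge0,\end{array}\tag{1.2}
$$

where $M$ is positive definite and $C$ has rank $d<m$. If $M$ is symmetric, the follower minimizes a strictly convex quadratic over $y\ge0$. Setting $x_1=y$ and $x_2=My+Cz+q$ and eliminating $z$ gives (1.1) with $n=0$ and $p=m-d$. In this case $\mathcal F$ is homeomorphic to $\Re^d$.

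Chen and Goldfarb [2] gave an active set method for (1.1) whose accumulation points are B-stationary when the MPLCC-LICQ holds on $\mathcal F$. Their motivation was that regularization methods may converge to C-stationary points at which descent is still possible. The value of their stronger guarantee depends on how many points it excludes. We therefore ask how many of these spurious stationary points a problem of a given size can have, and how this number compares with the number of B-stationary points.

### 1.1. Related work.

Under the MPLCC-LICQ, limits of Karush–Kuhn–Tucker (KKT) points of the Scholtes regularization are C-stationary [16]. Generically, every C-stationary point is such a limit [17]. Jongen, Rückmann and Shikhman [10] developed a Morse theory for C-stationary points, based on the index that we use; see also Ralph and Stein [14]. That theory bounds the number of stationary points from below.

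In the other direction, Cui and Pang [4] showed that a convex objective has finitely many B-stationary values. The only upper bounds we know of come from listing active sets. They give $2^m$ nondegenerate B-stationary points and $3^m$ nondegenerate C-stationary points. For a linear objective and $n=0$, the latter bound becomes $2^p\binom md$. Linear complementarity and convex quadratic problems with one parameter and exponentially long solution paths are well known [6, 7, 13]. Random choices of branches have recently been used in algorithms [9].

Our tools come from polytope theory. For linear objectives, Lemmas 3.1 and 3.2 are forms of McMullen's upper bound theorem [12]. We prove Lemma 3.1 by the sampling argument of Clarkson [3]; see also Gärtner and Welzl [8]. The mirror construction of Section 4 is classical [5]. Babson, Billera and Chan [1] used it to build neighborly cubical spheres, and Joswig and Ziegler [11] obtained neighborly cubical polytopes from a triangular system with a small parameter. Section 5 is modeled on these two constructions. What it adds is a realization by a convex quadratic follower, together with a linear objective that makes every vertex stationary with a known index.

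### 1.2. Contribution.

Let $N_k$ be the number of nondegenerate C-stationary points of index $k$, as defined in Section 2. Let

$$
h_k(p,d)=\binom{p+k^*-1}{k^*},\quad k^*=\min\{k,d-k\},\qquad U(p,d)=\sum_{k=0}^d h_k(p,d).\tag{1.3}
$$

For objectives with bounded level sets we prove the following.

1. If $\nabla^2f$ has rank at most $r$ everywhere, then $N_k\le2^{p+r}\binom{p+r+k-1}{k}$. This is sharp for every $n$ when $m\ge p+r+2k$. In particular, a linear objective has at most $2^p$ nondegenerate B-stationary points.

2. For linear objectives and $n=0$, the maximum of $N_k$ is $2^ph_k(p,d)$ for every $k$. The largest total is $2^pU(p,d)$. For fixed $d$ it has order $2^mm^{\lfloor d/2\rfloor}$, whereas listing active sets gives $2^mm^d$. For general convex objectives we find the maximum of $N_k$ for all $n,m,p$ and $k$.

3. For (1.2) with a linear objective and the MPLCC-LICQ, the maximum is still $2^ph_k(p,d)$ when $k\notin\{d/2,d\}$, and it is $2^p-1$ when $k=d$. For $k=d/2$ and fixed $d$, it is smaller than $2^ph_k(p,d)$ by a factor of order $m$, and we determine it asymptotically.

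4. For odd $d\ge5$, problem (1.2) with a linear objective can have exactly one B-stationary point and at least $\frac{m-d}{m-1}(2^pU(p,d)-1)$ C-stationary points.

For example, let $m=10$, $d=3$ and $n=0$, with a linear objective. The largest possible counts $(N_0,\dots,N_3)$ are $(128,896,896,128)$ for (1.1) and $(128,896,896,127)$ for (1.2).

Section 2 contains definitions and standard facts. The upper bounds are proved in Section 3 and shown to be attained in Section 4. Section 5 treats problem (1.2), and Section 6 lists the cases that remain open.

## 2. Preliminaries.

We write $\mathbf 1$ for a vector of ones and $B_S$ for the columns of $B$ indexed by $S$. Pair $i$ is *bi-active* at $x$ if $x_{1,i}=x_{2,i}=0$. The MPLCC-LICQ holds at a feasible point with support $S$ if and only if $A_S$ has rank $p$.

A feasible point $x$ with support $S$ is *weakly stationary* if some $\lambda=\nabla f(x)+A^\top\mu$ vanishes on $S$ and satisfies $\lambda_0\ge0$. It is *C-stationary* if, in addition, $\lambda_{1,i}\lambda_{2,i}\ge0$ for every bi-active pair. Under the MPLCC-LICQ the multiplier $\lambda$ is unique, and $x$ is B-stationary if and only if it is weakly stationary with nonnegative multipliers on the bi-active pairs [15].

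**Definition 2.1** ([10]). *A C-stationary point $x$ with support $S$ is nondegenerate if $A_S$ has rank $p$, $\lambda_{0,i}>0$ whenever $x_{0,i}=0$, $\lambda_{1,i}\lambda_{2,i}>0$ for every bi-active pair, and $\nabla^2f(x)$ is positive definite on $\{w\mid Aw=0,\ \operatorname{supp}w\subseteq S\}$. Its index is the number of bi-active pairs with negative multipliers.*

The index is at most $d$, and it is zero exactly when $x$ is B-stationary. We use two assumptions, which correspond to those of [2].

**A1.** *The MPLCC-LICQ holds at every point of $\mathcal F$.*

**A2.** *Every level set $\{x\in\mathcal F\mid f(x)\le\beta\}$ is bounded.*

A *branch* is obtained by fixing one variable of each pair at zero. There are $2^m$ branches. Each is a polyhedron

$$P=\{\xi\ge0\mid B\xi=b\}\tag{2.1}$$

with $p$ equations in $d+p$ variables. The *faces* and *vertices* of $\mathcal F$ are those of its branches.

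**Definition 2.2.** *A point $\xi\in P$ with support $S$ is critical if some $\lambda=\nabla f(\xi)+B^\top\mu$ vanishes on $S$. It is regular if, in addition, $B_S$ has rank $p$, $\lambda_j\ne0$ for $j\notin S$, and $\nabla^2f(\xi)$ is positive definite on $V_S=\{w\mid Bw=0,\ \operatorname{supp}w\subseteq S\}$. We then put $D(\xi)=\{j\mid\lambda_j<0\}$ and call $|D(\xi)|$ the index of $\xi$.*

LEMMA 2.3. *(i) Regular critical points and nondegenerate C-stationary points persist, with the same support and index, under small changes of the constraint data and small linear perturbations of $f$.*

*(ii) A regular critical point $\xi$ with support $S$ minimizes $f$ on $\{\xi'\in P\mid\xi'_Z=0\}$ if and only if $D(\xi)\subseteq Z$ and $Z\cap S=\emptyset$. It is then the only minimizer.*

*(iii) For almost every $b$, the rank condition of Definition 2.2 holds throughout $P$. Whenever it does, all critical points of $f+c^\top\xi$ are regular for almost every $c$.*

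*Proof.* For a fixed support, the stationarity equations have a nonsingular Jacobian, and the other conditions are open. Hence (i) follows from the implicit function theorem.

Since $\lambda$ is unique, the conditions in (ii) are feasibility and the KKT conditions on that face. If $\xi'$ is another minimizer, convexity gives $0\ge\nabla f(\xi)^\top(\xi'-\xi)=\lambda^\top\xi'$. Every term on the right is nonnegative, so $\xi'-\xi\in V_S$. As $f$ is constant between the two points, the Hessian condition gives $\xi'=\xi$.

The rank condition holds if $b$ lies in no proper subspace spanned by columns of $B$. Assume now that it holds. Let $L_S=\{\xi\mid B\xi=b,\ \operatorname{supp}\xi\subseteq S\}$, and let $G_S:L_S\to V_S$ be the projection of $-\nabla f$ onto $V_S$. At a critical point with support $S$, the Hessian condition fails only if the projection of $c$ onto $V_S$ is a critical value of $G_S$. A multiplier $\lambda_j$ with $j\notin S$ vanishes only if the projection of $c$ onto $V_{S\cup\{j\}}$ lies in $G_{S\cup\{j\}}(L_S)$. Since $\dim L_S<\dim V_{S\cup\{j\}}$, both exceptional sets are null by Sard's theorem. ∎

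Applying (iii) to every branch shows that, for generic data, $N_0+\dots+N_d$ counts all C-stationary points.

We need some facts about polytopes; see [18, Chapter 8]. Let $Q$ be a simple $e$-dimensional polytope. Take a linear function that is nonconstant on every edge, and let $\delta(v)$ be the number of edges descending from the vertex $v$. The polynomial $h(Q,X)=\sum_vX^{\delta(v)}$ satisfies

$$
h(Q,X)=X^eh(Q,1/X)=\sum_G(X-1)^{\dim G},\tag{2.2}
$$

where $G$ runs over the nonempty faces.

McMullen's theorem [12] states that if $Q$ has at most $e+p$ facets, then the coefficient of $X^k$ in $h(Q,X)$ is at most $h_k(p,e)$. Equality holds for the polar of a cyclic polytope with $e+p$ vertices. Consequently, for $m>d$, a simple $d$-polytope with at most $m$ facets has at most

$$
\varphi_k(m,d)=\sum_{j=0}^{k}\binom{d-j}{d-k}h_j(m-d,d)\tag{2.3}
$$

faces of dimension $d-k$. For $m\le d$ we put $\varphi_k(m,d)=\binom mk$.

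Our examples use the following nested polytopes. Take finitely many distinct points $\pi_1,\pi_2,\dots$ on the moment curve in $\Re^e$. Move the origin to a generic interior point of the convex hull of the first $e+1$, and put

$$
g_j(u)=1-\pi_j^\top u,\qquad Q_j=\{u\mid g_1(u)\ge0,\dots,g_j(u)\ge0\}.\tag{2.4}
$$

Any $e$ of the gradients are independent, and no $e+1$ of the functions have a common zero. For $i\ge1$, the polytope $Q_{e+i}$ is simple and $h(Q_{e+i},X)=\sum_kh_k(i,e)X^k$. This includes $e=0$ and $e=1$, where the polytopes are points and segments.

## 3. Upper bounds.

We first count critical points on one branch.

LEMMA 3.1. *Suppose that $f$ has bounded level sets on the polyhedron (2.1) and that $\nabla^2f$ has rank at most $r$ everywhere. Then there are at most $\binom{p+r+k-1}{k}$ regular critical points of index $k$.*

*Proof.* We may assume that $P\ne\emptyset$. By Lemma 2.3(ii), a regular critical point is determined by $D(\xi)$, so there are finitely many.

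Since $f$ is convex with bounded level sets, it grows at least linearly on $P$. Hence $f-\kappa\mathbf 1^\top\xi$ has a minimizer $\bar\xi$ on $P$ for some $\kappa>0$. Its KKT conditions give a vector $\bar\mu$ with

$$\nabla f(\bar\xi)+B^\top\bar\mu\ge\kappa\mathbf 1.\tag{3.1}$$

Introduce artificial variables $\omega^\pm\ge0$, replace the equations by $B\xi+\omega^+-\omega^-=b$, and add $K\mathbf 1^\top(\omega^++\omega^-)$ to $f$. For large $K$, every original regular critical point remains one, with the same index. If also $K\ge\kappa+\|\bar\mu\|_\infty$, then convexity and (3.1) bound the new objective below by a constant plus $\kappa$ times the sum of all variables. Its level sets therefore stay bounded under small changes of $b$ and small linear perturbations. By Lemma 2.3(i) and (iii), we may assume that all critical points of the enlarged problem are regular.

Put each original variable into a set $Z$ independently with probability $X\in(0,1)$. The enlarged problem with $\xi_Z=0$ is feasible, so it has a minimizer. This minimizer is critical, hence regular and unique. By Lemma 2.3(ii),

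$$\sum_\xi X^{|D(\xi)|}(1-X)^{\sigma(\xi)}=1.\tag{3.2}$$

Here the sum runs over the critical points whose set $D$ contains no artificial variable, and $\sigma(\xi)$ is the number of positive original variables.

At a regular critical point with support $S$, the Hessian is positive definite on a space of dimension $|S|-p$. Hence $\sigma(\xi)\le|S|\le p+r$. Dividing (3.2) by $(1-X)^{p+r}$ gives

$$\sum_\xi\frac{X^{|D(\xi)|}}{(1-X)^{p+r-\sigma(\xi)}}=\sum_{k\ge0}\binom{p+r+k-1}{k}X^k.$$

Each term on the left is a power series with nonnegative coefficients that begins with $X^{|D(\xi)|}$. Comparing coefficients proves the lemma. ∎

LEMMA 3.2. *If $f$ is linear with bounded level sets on the polyhedron (2.1), then there are at most $h_k(p,d)$ regular critical points of index $k$. If $P$ is unbounded, there is none of index $d$.*

*Proof.* A regular critical point of index $k$ is a nondegenerate vertex with $k$ descending and $d-k$ ascending edges. We may assume that one exists, so $b\ne0$. By Lemma 3.1, it remains to prove the bound $\binom{p+d-k-1}{d-k}$.

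By (3.1), we can change $f$ by a constant on $P$ so that $f=c^\top\xi$ with $c>0$. The polytope

$$\hat P=\{\zeta\ge0\mid B\zeta\in\Re b,\ c^\top\zeta=1\}$$

is defined by $p$ equations. Define a linear function $\tau$ on it by $B\zeta=\tau(\zeta)b$. The projective map $\xi\mapsto\xi/c^\top\xi$ takes $P$ bijectively onto $\hat P\cap\{\tau>0\}$. It preserves supports, and $\tau=1/f$ at corresponding points. It therefore takes a regular critical point of index $k$ for $f$ to one of index $d-k$ for $\tau$. Now apply Lemma 3.1 to $\hat P$.

Finally, a point of index $d$ maximizes $f$ on $P$. If one exists, then $P$ is a level set and is bounded. ∎

THEOREM 3.3. *Suppose that A2 holds, and let $0\le k\le d$.*

*(a) If $\nabla^2f$ has rank at most $r$ everywhere, then $N_k\le2^{p+r}\binom{p+r+k-1}{k}$.*

*(b) If $f$ is linear, then $N_k\le2^ph_k(p,d)$.*

*(c) For every convex $f$, $N_k\le2^{m-k}\varphi_k(m,d)$.*

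*Proof.* Let $x$ be a nondegenerate C-stationary point of index $k$, and let $\sigma$ be the number of pairs that are not bi-active. Then $x$ lies in exactly $2^{m-\sigma}$ branches. The two multipliers of a bi-active pair have the same sign, so $x$ is a regular critical point of index $k$ on every one of these branches. If each branch contains at most $H$ of the points being counted, double counting gives

$$\sum_x2^{-\sigma(x)}\le H.\tag{3.3}$$

In case (a) we have $\sigma\le p+r$, and in case (b) we have $\sigma\le p$. These cases follow from Lemmas 3.1 and 3.2.

In case (c) we have $\sigma\le m-k$, so it suffices to show that we can take $H=\varphi_k(m,d)$. Fix a branch that contains one of the points being counted. Distinct points have distinct sets $D$, and each $D$ consists of $k$ of the $m$ pair variables of the branch. This settles the case $m\le d$.

For $m>d$, regard these $m$ variables as affine functions on the $d$-dimensional space $\{B\xi=b\}$. Those that vanish at a regular critical point have independent gradients. Near that point, therefore, there is a point at which those in $D$ vanish and the rest are positive. There is also one at which all are positive. Both properties survive small perturbations of the functions.

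Homogenize the functions to linear forms on $\Re^{d+1}$ and perturb them into general position. As $m\ge d+1$, they define a pointed cone over a simple $d$-polytope with at most $m$ facets. The sets $D$ give distinct faces of dimension $d-k$ of this polytope, and (2.3) applies. ∎

COROLLARY 3.4. *Suppose that $n=0$ and A1 holds. Then $\mathcal F$ has at most $2^pU(p,d)$ vertices. If $\mathcal F$ is unbounded, it has at most $2^pU(p,d)-1$ vertices, and $N_d\le2^p-1$ for every linear objective satisfying A2.*

*Proof.* Every vertex lies in $2^d$ branches. Apply Lemma 3.2 to a generic linear objective with positive coefficients. It shows that each branch has at most $U(p,d)$ vertices, and that an unbounded branch has fewer. Double counting gives the first two bounds. The last follows in the same way, since a branch contains at most one point of index $d$ and an unbounded branch contains none. ∎

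*Remark 3.1.* For a linear objective, an isolated weakly stationary point is a vertex. Corollary 3.4 thus bounds the number of such points without any condition on the multipliers. Without isolation, the number of locally optimal values cannot be bounded in terms of $p$. Consider minimizing $\sum_i i\,x_{1,i}$ subject to $\mathbf 1^\top x_1=\mathbf 1^\top x_2=1$ and complementarity, with $m\ge2$. For each $j$, the feasible points with $x_{2,i}>0$ for all $i\ne j$ are local minimizers with value $j$.

## 4. Attainment of the bounds.

The map $u\mapsto(g_1(u),\dots,g_j(u))$ identifies the polytope $Q_j$ of (2.4) with a set $\{s\ge0\mid Bs=b\}$ defined by $j-e$ equations. Its *mirror region* is

$$\{(x_1;x_2)\mid B(x_1+x_2)=b,\ 0\le x_1\perp x_2\ge0\}.\tag{4.1}$$

This region is bounded, and it satisfies A1 because the functions $g_j$ are in general position.

LEMMA 4.1. *Suppose that $n=0$ and A1 holds. There is a strongly convex objective such that every face of $\mathcal F$ of dimension $d-k$ contains, in its relative interior, a nondegenerate C-stationary point of index $k$.*

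*Proof.* Apply $\psi(t)=t^2-\log(t+\kappa)$ to each variable and sum. For $t<0$, extend $\psi$ by its second-order Taylor polynomial at zero.

Consider a face whose relative interior has support $S$. The function $\sum_{j\in S}(x_j^2-\log x_j)$ has a minimizer in this relative interior. By A1 and the implicit function theorem, for small $\kappa>0$ there is a nearby weakly stationary point with support $S$, and its multiplier $\mu$ stays bounded as $\kappa\to0$. Outside $S$ we then have $\lambda_j=-1/\kappa+O(1)<0$. A face of dimension $d-k$ has $k$ bi-active pairs, so the index is $k$. There are finitely many faces, so one $\kappa$ serves for all. ∎

THEOREM 4.2. *The bounds of Theorem 3.3 are attained by problems satisfying A1 and A2, as follows. In each case one problem attains the bound for all the stated indices.*

*(a) For all $n$ and $r$ with $p+r\le m$, bound (a) is attained for $k\le(m-p-r)/2$ by a convex quadratic objective.*

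*(b) For $n=0$, bound (b) is attained for all $k$.*

*(c) For all $n,m,p$, bound (c) is attained for all $k$.*

*Proof.* We begin with (b). Take $e=d$, the mirror region of $Q_m$, and the objective $\gamma^\top s$, where $s=x_1+x_2$ and $\gamma$ is generic. The two variables of a pair have equal columns and equal costs, hence equal multipliers. A vertex of $Q_m$ with $k$ descending edges has $p$ positive coordinates, so it gives $2^p$ nondegenerate C-stationary points of index $k$. There are $h_k(p,d)$ such vertices.

For (a), start from the same example with $e=m-p-r$, which has $p+r$ equations. Since $Q_m$ is bounded, row operations make the first row of $B$ positive. Keep the first $p$ equations, so that the feasible region remains bounded. Replace the other $r$ equations, $B''s=b''$, by the penalty $\|B''s-b''\|^2/(2\kappa)$.

Let a vertex of the original example have support $S$ and multiplier $\mu=(\mu';\mu'')$. Shifting $b''$ to $b''+\kappa\mu''$ and solving for $s_S$ gives a stationary point of the new problem with the same $\lambda$. For small $\kappa$ it has support $S$. It is nondegenerate because $B_S$ is nonsingular. A small change of $b$ ensures A1. Finally, add $n$ variables $x_0$ with zero columns and unit costs. They vanish with positive multipliers and do not affect the count.

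For (c) with $m>d$, take $e=d$. The mirror region of $Q_m$ has $2^{m-k}\varphi_k(m,d)$ faces of dimension $d-k$. Apply Lemma 4.1, and then add $n$ variables with the equations $x_0=\mathbf 1$. The number of equations is $m-d+n=p$.

If $m\le d$, then $p\le n$. Impose $x_{0,i}=1$ for $i\le p$ and minimize $\|x-\mathbf 1\|^2$. Setting $x_0=\mathbf 1$ and each pair to $(1,0)$, $(0,1)$ or $(0,0)$ gives $2^{m-k}\binom mk$ points of index $k$. ∎

## 5. Bilevel programs.

Mirror regions are compact, so they do not arise from (1.2). We now construct an instance of (1.2) that contains slightly deformed mirror regions of all the nested polytopes (2.4), in dimension $e=d-1$.

Throughout this section $n=0$ and $p=m-d$. Take $g_1,\dots,g_{m-1}$ from (2.4), and choose affine coordinates in which $g_j(u)=u_j$ for $j\le e$. Thus $Q_e$ is the nonnegative orthant. Write

$$t=x_1-x_2,\qquad s=x_1+x_2,\qquad u=(s_1,\dots,s_e),$$

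so that $s_j=|t_j|$ at complementary points. For $\varepsilon>0$, consider

$$
\begin{array}{rl}\min & s_m+c(x)\\ \text{s.t.} & s_j+\varepsilon t_{j+1}=g_j(u),\quad j=d,\dots,m-1,\\ &0\le x_1\perp x_2\ge0.\end{array}\tag{5.1}
$$

Here $c$ is a linear function of the first $m-1$ pairs that does not depend on $\varepsilon$. Its coefficients are nonnegative, and they are positive on the first $e$ pairs.

LEMMA 5.1. *Let $d\le a\le m$, let $v$ be a vertex of $Q_{a-1}$, and put $J=\{j<a\mid g_j(v)=0\}$. Fix any of the $2^{a-d}$ choices of signs for the $t_j$ with $j<a$ and $j\notin J$. For small $\varepsilon$, problem (5.1) has a vertex with these signs and with bi-active set $J\cup\{a\}$, at which the MPLCC-LICQ holds. We say that this vertex has stage $a$.*

*(i) Let $a<m$, and let $\delta$ be the number of edges of $Q_{a-1}$ at $v$ along which $g_a$ decreases. The vertex is a nondegenerate C-stationary point. Its index is $\delta+1$ if $g_a(v)>0$, and $e-\delta$ if $g_a(v)<0$.*

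*(ii) Let $a=m$. As $\varepsilon\to0$, both multipliers of pair $m$ tend to $1$. The multipliers of the pairs in $J$ tend to those of $c$ at the corresponding vertex of the mirror region of $Q_{m-1}$.*

*Proof.* If $a<m$, let $\theta$ be the sign of $g_a(v)$, which is nonzero by general position. Give $t_{a+1}$ the sign $\theta$, and give all later $t_j$ a negative sign.

Each of the $p$ pairs outside $J\cup\{a\}$ now has a single variable $s_j$. We solve the $p$ equations for these variables as affine functions of the $2d$ variables of the pairs in $J\cup\{a\}$. If the solution is unique and its constant terms are positive, they give the required vertex. The coefficients of the objective in these $2d$ variables are then the bi-active multipliers. All limits below are limits of coefficients as $\varepsilon\to0$.

The equations with $j<a$ involve only the first $a$ pairs. At $\varepsilon=0$ they state that $s_j=g_j(u)$ for all $j<a$. Their unique solution is given by

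$$u=v+\sum_{j\in J}s_jw_j,\tag{5.2}$$

where $w_j$ is the edge direction at $v$ with $\nabla g_j^\top w_j=1$. Hence they are uniquely solvable for small $\varepsilon$, and the solution tends to (5.2). For $j<a$ with $j\notin J$, the constant term of $s_j$ tends to $g_j(v)>0$. This proves the lemma for $a=m$.

If $a<m$, the remaining equations are

$$\varepsilon s_{a+1}=\theta\,(g_a(u)-s_a),\qquad \varepsilon s_{j+1}=s_j-g_j(u)\quad(a<j<m).$$

They determine the remaining variables. By induction, for every $j>a$,

$$\varepsilon^{j-a}s_j\to|g_a(v)|+\theta\sum_{i\in J}(\nabla g_a^\top w_i)s_i-\theta s_a.\tag{5.3}$$

In particular, the constant terms are positive. Since $c$ does not involve pair $m$, the objective multiplied by $\varepsilon^{m-a}$ has the same limit (5.3). In this limit the two variables of each bi-active pair have the same coefficient, which is nonzero by general position. Counting the negative coefficients gives (i). ∎

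Put $H_0=1$, and put $H_i(X)=h(Q_{e+i},X)$ for $1\le i\le p$.

LEMMA 5.2. *Let $0\le i<p$. The sum of $X^{\mathrm{index}}$ over the vertices of stage $d+i$ is*

$$2^i\big(H_i-(1-X)H_{i+1}\big).\tag{5.4}$$

*Proof.* For $i=0$, the only choice of $v$ is the apex of the orthant. Since $Q_d$ is a simplex, $g_d$ is positive at the apex and decreases along every edge. The index is therefore $d$, and indeed $X^d=1-(1-X)(1+X+\dots+X^e)$.

Let $i\ge1$ and $a=d+i$. Let $\alpha(X)$ and $\beta(X)$ be the sums of $X^\delta$ over the vertices of $Q_{a-1}$ with $g_a>0$ and with $g_a<0$, respectively. Let $\eta(X)$ be the $h$-polynomial of the section $Q_{a-1}\cap\{g_a=0\}$, with $\eta=0$ if the section is empty. Orienting edges by a small perturbation of $g_a$ gives

$$H_i=\alpha+\beta,\qquad H_{i+1}=\alpha+\eta.$$

A face of $Q_{a-1}$ meets the hyperplane $g_a=0$ exactly when its lowest vertex has $g_a<0$ and its highest vertex does not. Give a face $G$ the weight $(X-1)^{\dim G}$. The faces with lowest vertex $v$ have total weight $X^{e-\delta}$, and those with highest vertex $v$ have total weight $X^\delta$. Taking the section lowers the dimension by one, so (2.2) gives

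$$X^e\beta(1/X)-\beta(X)=(X-1)\eta(X).$$

By Lemma 5.1(i), each of the $2^i$ choices of signs contributes

$$X\alpha+X^e\beta(1/X)=X\alpha+\beta+(X-1)\eta=H_i-(1-X)H_{i+1}.\qquad∎$$

LEMMA 5.3. *For fixed $\varepsilon$, there are arbitrarily small perturbations of the constraints of (5.1) that satisfy A1 and A2 and that, after a positive scaling of $x_2$, arise from (1.2) with $M$ symmetric positive definite.*

*Proof.* Put $z=(t_1,\dots,t_d)$. Equation $j$ expresses $t_{j+1}$ through $s_1,\dots,s_j$, and $s=2x_1-t$. By induction, the equations are equivalent to

$$x_2=Lx_1-C_0z-q_0\quad\text{for some }z,$$

where $L$ is unit lower triangular and the first $d$ rows of $C_0$ form the identity.

Let $\Theta=\operatorname{diag}(\kappa,\kappa^2,\dots,\kappa^m)$ with $\kappa>0$, and let the follower minimize

$$\tfrac12(Ly-C_0z-q_0)^\top\Theta(Ly-C_0z-q_0)$$

over $y\ge0$. The Hessian $M=L^\top\Theta L$ is symmetric positive definite. After scaling the gradient by $\Theta^{-1}$, the optimality conditions are

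$$0\le y\perp T(Ly-C_0z-q_0)\ge0,\qquad T=\Theta^{-1}L^\top\Theta.$$

These are the constraints of (5.1), with $x_2$ replaced by $T^{-1}x_2$ in the equations. The matrix $T$ is upper triangular with $T_{ij}=\kappa^{j-i}L_{ji}$, so $T\to I$ as $\kappa\to0$.

Suppose that $x\ge0$ solves the homogeneous equations of (5.1) and that $s_m+c(x)\le0$. Then $u=0$ and $s_m=0$, and the equations give $s_{m-1}=\dots=s_d=0$ in turn. So $x=0$. By compactness of the unit simplex, this property survives small changes of the matrix, and it implies A2. A small generic change of $q_0$ gives A1 by Lemma 2.3(iii). ∎

THEOREM 5.4. *Consider the problems (1.2) with a linear objective that satisfy A1 and A2. The maximum of $N_k$ is $2^ph_k(p,d)$ for $k\notin\{d/2,d\}$, and the maximum of $N_d$ is $2^p-1$. If $d=2j$, then*

$$
\sum_{i=1}^p2^i\binom{i+j-2}{j-1}\ \le\ \max N_j\ \le\ 2^{p+1}\binom{p+j-2}{j-1}.\tag{5.5}
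$$

*For fixed $d$, the ratio of the two sides tends to one as $p\to\infty$. For $d=2$, the left side is the maximum. A single problem with symmetric $M$ attains all of these lower bounds.*

*Proof.* For $k\ne d/2$, the upper bounds are Theorem 3.3(b) and Corollary 3.4.

Let $d=2j$. By Lemma 2.3, we may perturb the objective, without decreasing any $N_k$, so that all C-stationary points are nondegenerate and have distinct values. We use the deformation and cell attachment theorems of [10]. Under the MPLCC-LICQ and with compact level sets, they state that the homotopy type of a level set changes only at a C-stationary value, and that passing a nondegenerate point of index $k$ attaches one $k$-cell. The homology of $\mathcal F$ is therefore that of a chain complex with ranks $N_0,\dots,N_d$.

Since $\mathcal F$ is homeomorphic to $\Re^d$, this complex is exact in degree $j$. Hence $N_j\le N_{j-1}+N_{j+1}$, and Theorem 3.3(b) gives the right side of (5.5). For $d=2$, the Euler characteristic gives $N_1=N_0+N_2-1\le2^{p+1}-2$, which is the left side.

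For the lower bounds, take $c(x)=\gamma^\top u$ in (5.1), with $\gamma>0$ generic. By Lemma 5.1(ii), the vertices of stage $m$ are nondegenerate C-stationary points, and their sum of $X^{\mathrm{index}}$ is $2^pH_p$. Adding (5.4) for the other stages gives

$$
\begin{aligned}\Phi(X)&=2^pH_p+\sum_{i=0}^{p-1}2^i\big(H_i-(1-X)H_{i+1}\big)\\&=1+(1+X)\sum_{i=1}^p2^{i-1}H_i.\end{aligned}\tag{5.6}
$$

By Lemmas 5.3 and 2.3(i), all of these points persist in an instance of (1.2) with symmetric $M$.

In degrees $k<d/2$, that is, $k\le e/2$, the polynomial $H_i$ agrees with $(1-X)^{-i}$. The first line of (5.6) therefore shows that the coefficient of $X^k$ is $2^p\binom{p+k-1}{k}$. By the second line and (2.2), the coefficients of $X^k$ and $X^{d-k}$ in $\Phi-1$ are equal. This gives the stated values for $k>d/2$.

If $d=2j$, the coefficients of $X^{j-1}$ and $X^j$ in $H_i$ both equal $\binom{i+j-2}{j-1}$. This gives the left side of (5.5). Its ratio to the right side is

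$$\sum_{l=0}^{p-1}2^{-l-1}\binom{p-l+j-2}{j-1}\Big/\binom{p+j-2}{j-1},$$

which tends to one by dominated convergence. ∎

For odd $d$, this example has $2^pU(p,d)-1$ vertices of stages $d,\dots,m$. By Corollary 3.4, it has no other vertices. We use this fact twice.

COROLLARY 5.5. *Let $d$ be odd. Among the problems (1.2) with a convex objective that satisfy A1 and A2, the maximum of $N_k$ is $2^{m-k}\varphi_k(m,d)$ for $k<d$, and $2^p\varphi_d(m,d)-1$ for $k=d$. A single problem with symmetric $M$ attains all of these values.*

*Proof.* A point of index $d$ is a vertex, and $\varphi_d(m,d)=U(p,d)$. The upper bounds thus follow from Theorem 3.3(c) and Corollary 3.4.

In the example of Theorem 5.4, every face has a unique lowest vertex. A vertex of index $j$ is the lowest vertex of $2^{d-k}\binom{d-j}{d-k}$ faces of dimension $d-k$. By (2.3), the numbers of faces are the stated values. Now apply Lemma 4.1. ∎

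THEOREM 5.6. *Let $d\ge5$ be odd and $m>d$. There is a problem (1.2) with symmetric $M$ and a linear objective, satisfying A1 and A2, that has exactly one B-stationary point and at least*

$$\frac{m-d}{m-1}\big(2^pU(p,d)-1\big)$$

*nondegenerate C-stationary points.*

*Proof.* Let $Q=Q_{m-1}$. Since $e\ge4$, any two vertices of the cyclic polytope are adjacent, so any two facets of $Q$ meet. Each vertex of $Q$ lies on $e$ of its $m-1$ facets. Hence some facet $G=\{u\in Q\mid g_l(u)=0\}$ contains at most a fraction $e/(m-1)$ of the vertices. For generic $\gamma>0$ and small $\rho>0$, put

$$c(x)=s_l+\sum_{j=1}^{m-1}\rho^jx_{2,j}+\rho^m\gamma^\top u.$$

We first examine $c$ on the mirror region of $Q$. Each bi-active multiplier at a vertex is a polynomial in $\rho$ with a nonzero coefficient of $\rho^m$. It is therefore nonzero for small $\rho$. At a vertex lying over $v\notin G$, both multipliers of a bi-active pair $j$ tend to $\nabla g_l^\top w_j\ne0$ as $\rho\to0$. Every such vertex is thus C-stationary.

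Suppose that a vertex over $v$ is B-stationary, and let $K=\{j\mid x_{2,j}>0\}$. The vertex minimizes $c$ on the branch that keeps $x_{2,j}$ for $j\in K$ and $x_{1,j}$ for $j\notin K$. Thus $v$ minimizes

$$g_l(u)+\sum_{j\in K}\rho^jg_j(u)+\rho^m\gamma^\top u$$

over $Q$. There are finitely many sets $K$, so for small $\rho$ this minimization is lexicographic for all of them. It follows that $v\in G$.

If $K$ had a least element $j$, then $g_j(v)=0$, because $G$ meets facet $j$. This contradicts $x_{2,j}>0$. So $K=\emptyset$, and $v$ is the minimizer of $\gamma^\top u$ on $G$. The mirror region therefore has only one B-stationary vertex.

Now fix $\rho$, use this $c$ in (5.1), take $\varepsilon$ small, and apply Lemma 5.3. The vertices of Lemma 5.1 persist with the same multiplier signs, and by Corollary 3.4 there are no other vertices. All their bi-active multipliers are nonzero. The objective is thus constant on no edge, so every weakly stationary point is a vertex.

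The vertices of stage less than $m$ are C-stationary with positive index, since (5.4) has no constant term. By Lemma 5.1(ii), exactly one vertex of stage $m$ is B-stationary, and all vertices of stage $m$ that do not lie over $G$ are C-stationary. Those that lie over $G$ form at most a fraction $(d-1)/(m-1)$ of all the vertices. ∎

*Remark 5.1.* On this problem, under the assumption made in [2] on the Hessian approximations, the method of Chen and Goldfarb converges to the global minimizer from every feasible starting point. This is because its iterates are bounded and all their accumulation points are B-stationary. A guarantee of C-stationarity leaves a number of candidates that, for fixed $d$ and large $m$, is asymptotically the largest possible.

## 6. Conclusion.

We have obtained sharp bounds on the number of nondegenerate C-stationary points of an MPLCC whose objective is convex with bounded level sets. For linear objectives, the number of points of each fixed index is bounded in terms of the number of equations alone. A strictly convex follower and a contractible feasible region do little to reduce the worst case. In odd dimension at least five, uniqueness of the B-stationary point does little either.

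Three cases remain open. For (1.2) with even $d\ge4$, we know the maximum for the middle index only asymptotically. For linear objectives with $n>0$, we have proved sharpness only for $k\le(m-p)/2$. Finally, Theorem 3.3 applies to bilevel programs with linear constraints on the leader, but we have not determined the exact maxima for that class.
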